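# Sharp Complexity of Higher-Order Taylor Bounds for Complete Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers for smooth neural networks use Taylor models of increasing order. We ask how much each order can lower the worst-case cost of complete verification in high dimension, for networks of bounded gain on Euclidean balls and ellipsoids.

We show that enclosing such a network to accuracy $\varepsilon$ by polynomials of degree $p$ takes $\exp\tilde\Theta(\varepsilon^{-2/q})$ convex cells, where $q=\lfloor p/2\rfloor+1$. Input dimension, width and depth enter only through the gain. When the activation has a Lipschitz second derivative, we compute the entire, possibly nonconvex, reachable set of a network with $K$ outputs in time $2^{\tilde O(K+1/\varepsilon)}\mathrm{poly}(\text{size})$. Under the Exponential Time Hypothesis the exponent $1$ of $1/\varepsilon$ is optimal, and exponent $2$ is necessary if only the first derivative is Lipschitz. With one more derivative, a randomized algorithm maximizes one-hidden-layer networks with exponent $6/7$. For $\tanh$, no exponent below $2/3$ is possible under the same hypothesis.

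## 1 Introduction

A safety guarantee for a learned controller or classifier rests on knowing which outputs it can produce. Given a network $F:\mathbb R^n\to\mathbb R^K$ and an input set $\mathcal X$, we want to approximate the reachable set $F(\mathcal X)$ to a prescribed tolerance $\varepsilon$. For a scalar network $f$, this includes computing

$$\max_{x\in\mathcal X}f(x)$$

to within $\varepsilon$. Complete verifiers split $\mathcal X$ into cells and bound the network on each one.

Entesari and Fazlyab (2026) organize such bounds into a hierarchy of end-to-end Taylor models, called HiTaB. Its top level uses the Hessian and the Lipschitz continuity of the Hessian, and it needs several times fewer branches than a first-order method on a six-dimensional benchmark. Its remainders are powers of the Euclidean radius of a cell. Making them small everywhere takes exponentially many cells in $n$, at every order. This leaves open whether higher-order smoothness changes the complexity of verification in high dimension.

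**Contributions.** We show that it does, and we determine by how much.

- **The number of cells at every order.** We find the exact exponent of $1/\varepsilon$ in the logarithm of the number of convex cells needed at order $p$ (Theorem 3). For $p=1,2,3,4,5,\dots$ the exponents are $2,1,1,\frac23,\frac23,\dots$.
- **An optimal second-order reachability algorithm.** Under the smoothness assumption of HiTaB, the image of a ball can be computed to Hausdorff distance $\varepsilon$ in time $2^{\tilde O(K+1/\varepsilon)}\mathrm{poly}(\text{size})$ (Theorem 5). A matching lower bound holds under the Exponential Time Hypothesis, ETH (Theorem 7).
- **A further gain at order three.** For one hidden layer, global optimality constrains the third derivative enough to lower the exponent to $6/7$ (Theorem 6).

The table gives the exponent $\alpha$ in the time $2^{\tilde O(\varepsilon^{-\alpha})}\mathrm{poly}(\text{size})$ for maximization over a ball. The first row is the baseline.

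| Lipschitz derivatives of $\sigma$ | Achieved | Lower bound (ETH) |
|---|---|---|
| $\sigma'$ | $2$ | $2$ |
| $\sigma',\sigma''$ | $\mathbf 1$ | $\mathbf 1$ |
| $\sigma',\sigma'',\sigma'''$ | $6/7$ (one hidden layer, randomized) | $2/3$ |

### 1.1 Related Work

**Verification of Differentiable Networks.** Branch-and-bound has been combined with Lipschitz bounds (Entesari et al., 2023), curvature bounds (Sharifi and Fazlyab, 2024) and linear bound propagation (Shi et al., 2025). Entesari and Fazlyab (2026) and Wei et al. (2026) also bound third derivatives. These methods do not come with a dimension-free bound on the number of branches.

**Complexity of Verification.** Verification is NP-hard for ReLU (Katz et al., 2017) and for sigmoid-like activations (Wang et al., 2022). For ReLU it is also W[1]-hard in the input dimension (Froese et al., 2026). We parameterize by gain and tolerance instead. Vardi et al. (2022) showed that smoothness and spectral norm bounds together remove the width from sample complexity. Liu et al. (2020) related near-linearity of a network to small back-propagated sensitivities, an idea that also underlies Proposition 1.

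**Nets and Quadratic Optimization.** Sparse covering nets are a standard route to additive approximation (Barman, 2015; Brandão and Harrow, 2015), typically with $\varepsilon^{-2}$ in the exponent. We pair a coarser net with an exact solver on each cell. The solver combines face enumeration, as in Bienstock and Michalka (2014), with the algorithm of Grigoriev and Pasechnik (2005). Our third-order argument draws on two further ideas. One is to control a third derivative by the second and fourth (Nesterov, 2021). The other is that a small tensor norm can force low effective dimension (Barak et al., 2012).

## 2 Background and Problem Statement

We stack all pre-activations into one vector and write the network as

$$z=Ax+N\sigma(z)+b,\qquad F(x)=z_O(x).\tag{1}$$

Here $N$ is strictly lower triangular, $\sigma$ acts coordinatewise, and $O$ is a set of $K$ output coordinates. This form covers skip connections, and also linear plants under neural feedback over a finite horizon. The input set is the Euclidean unit ball $\mathcal B$. Other balls and ellipsoids are absorbed into $A$ and $b$. Unmarked norms are Euclidean or spectral.

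We write $\sigma\in\mathcal S_p$ if $\sigma,\sigma',\dots,\sigma^{(p)}$ are Lipschitz, with a common constant $\beta\ge1$. HiTaB assumes $\sigma\in\mathcal S_2$. The activations $\tanh$, softplus and GELU belong to every $\mathcal S_p$.

Let $\mathcal D$ be the set of diagonal matrices with entries in $[\inf\sigma',\sup\sigma']$, and put $R_D=(I-ND)^{-1}$. The network has **gain** at most $\Gamma\ge2$ if

$$\|R_DA\|\le\Gamma\quad\text{and}\quad\|R_DN\|\le\Gamma\qquad\text{for all }D\in\mathcal D.\tag{2}$$

These are Lipschitz bounds from the input, and from the activations, to the pre-activations. For example, suppose $|\sigma'|\le1$ and the network has $L\ge2$ weight matrices of norm at most one. Then $\Gamma=L\max(1,r)$ is valid on a ball of radius $r$, whatever the dimension and widths.

Throughout, $0<\varepsilon<1/2$. The notation $\tilde O$ hides factors polynomial in $\Gamma$ and $\log(K/\varepsilon)$, with constants depending on $\sigma$ and $p$. It hides no dependence on $n$ or on the number of neurons.

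Algorithms receive rational weights and a valid $\Gamma$. We assume that $\sigma$ and the derivatives in use can be evaluated in time polynomial in the precision. Intermediate data are rounded to polynomially many bits. Our estimates tolerate constant factors, so we do not track this rounding.

## 3 Hierarchy of Dimension-Free Taylor Models

We use cells that can be wide in the Euclidean norm, but on which no important neuron moves far. Put

$$D_0=\mathrm{Diag}\,\sigma'(z(0)),\qquad J=R_{D_0}A,\qquad G=R_{D_0}N.$$

Thus $J$ is the Jacobian of $z$ at the center. We write $J_S$ for its rows in a set $S$.

### 3.1 Selecting the Neurons

Let $F_S$ be the network in which every activation outside $S$ is replaced by its tangent line at $z(0)$.

**Proposition 1.** *Let $\sigma\in\mathcal S_1$. One can compute, in time $\tilde O(1)\,\mathrm{poly}(\text{size})$, a set $S\supseteq O$ with $\log|S|=\tilde O(1)$ such that $\|F-F_S\|\le\varepsilon$ on $\mathcal B$. The map $F_S$ depends on $x$ only through $J_Sx$.*

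The proof is in Appendix A.1.

### 3.2 The Remainder at Order $p$

**Proposition 2.** *Let $p\ge1$, $\sigma\in\mathcal S_p$ and $q=\lfloor p/2\rfloor+1$. Let $P_x$ be the degree-$p$ Taylor polynomial of $F_S$ at $x$. There is $C=C(p,\sigma)$ such that, for $x,y\in\mathcal B$ and $\eta\le1$,*

$$\|J_S(y-x)\|_\infty\le\eta\quad\Longrightarrow\quad\|F_S(y)-P_x(y)\|\le\Gamma^C\eta^{q}.$$

The hypothesis uses only the Jacobian at the center and does not require $\|y-x\|$ to be small. The proof is in Appendix A.2.

### 3.3 The Number of Cells

For each $\nu\in\mathbb Z^S$ with $\|\nu\|\le\Gamma/\eta$, define the cell

$$\mathcal C_\nu=\{x\in\mathcal B:\|J_Sx-\eta\nu\|_\infty\le\eta\}.\tag{3}$$

Rounding $J_Sx/\eta$ toward zero shows that these cells cover $\mathcal B$. Integer vectors satisfy $\|\nu\|_1\le\|\nu\|^2$, so the number of cells is at most

$$(2|S|+1)^{\Gamma^2/\eta^2}.\tag{4}$$

Let $\mathcal N_p(F,\varepsilon)$ be the least number of convex sets covering $\mathcal B$ on each of which $F$ is uniformly within $\varepsilon$ of a polynomial map of degree at most $p$.

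**Theorem 3.** *Let $p\ge1$ and $q=\lfloor p/2\rfloor+1$.*

*(a) If $\sigma\in\mathcal S_p$, then $\log\mathcal N_p(F,\varepsilon)=\tilde O(\varepsilon^{-2/q})$.*

*(b) For all small $\varepsilon$, some scalar $\tanh$ network $f$ with two hidden layers and gain at most $7$ has $\log\mathcal N_p(f,\varepsilon)\ge c_p\,\varepsilon^{-2/q}$, where $c_p>0$.*

The proof is in Appendix A.3. Passing from an even order to the next odd order therefore leaves the exponent unchanged, however the convex cells and polynomials are chosen.

## 4 From Quadratic Models to the Reachable Set

At order two there are $2^{\tilde O(1/\varepsilon)}$ cells. Each carries a nonconvex quadratic problem with many linear constraints, and such problems are NP-hard in general. The cells (3), however, have a special property. Every $x\in\mathcal B$ satisfies $\|J_Sx-\eta\nu\|\le2\Gamma$, so

$$\text{at most }4\Gamma^2/\eta^2\text{ linear constraints in (3) are tight at any }x\in\mathcal B.\tag{5}$$

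Listing the faces that meet the ball thus costs about as much as listing the cells.

**Proposition 4.** *Let $V\subset\mathbb R^n$ be the common zero set of $\ell$ rational polynomials of degree at most two. Let $\mathcal P$ be defined by $m$ rational linear inequalities, at most $d$ of which are tight at any point of $V$. One can find a point of $V\cap\mathcal P$, or report that none exists, in time $(m+1)^d(n+1)^{O(\ell)}\mathrm{poly}(\text{bit size})$.*

Combining it with Section 3 gives the following procedure.

> **Algorithm 1: Second-Order Reachability**
>
> **Input:** a network (1), its gain $\Gamma$, and a tolerance $\varepsilon$. Put $\varepsilon'=\varepsilon/10$ and $Y=\emptyset$.
>
> 1. Compute $S$ from Proposition 1 with tolerance $\varepsilon'$. Restrict $x$ to the row space of $J_S$.
> 2. Choose $\eta$ with $\Gamma^C(2\eta)^2=\varepsilon'$, where $C$ comes from Proposition 2 with $p=2$.
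> 3. For each nonempty cell $\mathcal C_\nu$, form the quadratic Taylor polynomial $P_\nu$ of $F_S$ at one of its points.
> 4. For each such cell and each $y\in(\varepsilon'/\sqrt K)\mathbb Z^K$ with $\|y-F(0)\|\le\Gamma+1$, use Proposition 4 to look for $x\in\mathcal C_\nu$ with $\|P_\nu(x)-y\|_\infty\le\varepsilon'/\sqrt K$. If one is found, add it to $Y$.
>
> **Return:** $Y$.

**Theorem 5.** *Let $\sigma\in\mathcal S_2$. Algorithm 1 is deterministic, runs in time $2^{\tilde O(K+1/\varepsilon)}\mathrm{poly}(\text{size})$, and returns a finite set $Y\subset\mathcal B$ with*

$$F(Y)\subseteq F(\mathcal B)\subseteq\{y:\operatorname{dist}(y,F(Y))\le\varepsilon\}.$$

Both results are proved in Appendix A.4. Exponential dependence on $K$ is unavoidable for this task, because the identity map forces $|Y|\ge\varepsilon^{-K}$.

For a scalar network, Theorem 5 gives $\max_Yf\le\max_{\mathcal B}f\le\max_Yf+\varepsilon$. More generally, take any unsafe set of outputs whose distance function can be evaluated. We either certify that it is never reached, or exhibit an input whose output is within $\varepsilon$ of it. The unsafe set need not be convex.

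**Remark.** For $\sigma\in\mathcal S_1$, the same algorithm with $p=1$ runs in time $2^{\tilde O(K+\varepsilon^{-2})}\mathrm{poly}(\text{size})$. This is the baseline in the table.

## 5 Third-Order Information

Proposition 4 does not extend to cubic models, since maximizing a cubic on a sphere is already NP-hard. For maximization, however, the model has to be accurate only around one maximizer.

At a global maximizer, the third derivative must be small in directions of small curvature, for otherwise a move of moderate length would increase $f$. For a one-hidden-layer network, this bounds the singular values of the third-derivative tensor. We can then guess the Hessian at the maximizer more cheaply than by refining the cells (3).

**Theorem 6.** *Fix $\sigma\in\mathcal S_3$ and $\Gamma$. Given $f(x)=c^\top\sigma(Wx+b)$ with $\|c\|,\|W\|\le\Gamma$, a randomized algorithm returns $x\in\mathcal B$ such that $f(x)\ge\max_{\mathcal B}f-\varepsilon$ with probability at least $2/3$. It runs in time $2^{\tilde O(\varepsilon^{-6/7})}\mathrm{poly}(\text{size})$.*

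The proof is in Appendix A.5. Repetition lowers the failure probability geometrically.

## 6 Lower Bounds

Theorem 3(b) concerns uniform enclosures, and a verifier that discards cells might use fewer. The next result applies to every algorithm. ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. The B-spline of degree $s$ belongs to $\mathcal S_{s-1}$ and equals $t_+^s/s!$ for $t\le1$.

**Theorem 7.** *Assume ETH. There is a constant $\Gamma_0$ such that no deterministic algorithm approximates the maximum of one-hidden-layer networks of gain $\Gamma_0$ to within $\varepsilon$ in time $2^{O(\varepsilon^{-\alpha})}\mathrm{poly}(\text{size})$, in any of these cases:*

*(a) on $\mathcal B$, with the quadratic B-spline activation, for $\alpha<2$;*

*(b) on $\mathcal B$, with the cubic B-spline activation, for $\alpha<1$;*

*(c) on $\mathcal B$, with $\tanh$, for $\alpha<2/3$;*

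*(d) on the box $[-n^{-1/2},n^{-1/2}]^n\subset\mathcal B$, with $\tanh$, for $\alpha<2$.*

The proof is in Appendix A.6. Under randomized ETH it also covers randomized algorithms.

Part (b) shows that the exponent in Theorem 5 is optimal for $\mathcal S_2$. Part (a) shows that the improvement over the baseline is due to Lipschitz continuity of curvature. Part (d) shows that the geometry matters: in high dimension, the same improvement is impossible on boxes.

## 7 Conclusion

Lipschitz continuity of curvature lowers the logarithm of the cost of complete verification on balls from about $\varepsilon^{-2}$ to about $\varepsilon^{-1}$. Both exponents are optimal under ETH. The lower cost suffices to compute the whole reachable set for up to $1/\varepsilon$ outputs.

**Limitations and Future Work.** These are worst-case results. We have not optimized the powers of $\Gamma$ or implemented the algorithms, and unconstrained trained networks can have very large gain. The exact exponent for $\tanh$ on balls remains open. We place it in $[2/3,6/7]$ for one hidden layer and in $[2/3,1]$ in general.

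## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\rho_j(t)=\sigma(z_j(0)+t)-\sigma(z_j(0))-\sigma'(z_j(0))t$, so that $|\rho_j'(t)|\le\beta|t|$. Fix $x\in\mathcal B$. Let $h=z(x)-z(0)$, and let $\tilde h$ be the same quantity for $F_S$. With $\Pi_S$ denoting coordinate projection,

$$h=Jx+G\rho(h),\qquad\tilde h=Jx+G\Pi_S\rho(\tilde h).$$

The matrix $G$ is strictly lower triangular, so the second equation determines $\tilde h_S$ from $J_Sx$. This proves the last claim of the proposition.

By the mean value theorem, both $h$ and $\tilde h$ have the form $R_DAx$ with $D\in\mathcal D$. Their norms are therefore at most $\Gamma$. Write $\Pi_S(\rho(h)-\rho(\tilde h))=\Delta(h-\tilde h)$, where $\Delta$ is diagonal and $|\Delta_{jj}|\le\beta(|h_j|+|\tilde h_j|)/2$. Put $\kappa=\beta\Gamma^2$. Then

$$\|\Delta\|_F\le\beta\Gamma,\qquad\|G\Delta\|_F\le\kappa,\qquad\|\rho(h)\|_1\le\kappa.$$

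We have $h-\tilde h=G\Delta(h-\tilde h)+G\Pi_{S^c}\rho(h)$. For $o\in O$, this gives

$$|h_o-\tilde h_o|\le\kappa\sum_{t\ge0}\|\Pi_{S^c}g_t\|_\infty,\qquad g_t^\top=e_o^\top(G\Delta)^tG.\tag{6}$$

*Large $t$.* We use the classical estimate for Volterra operators. Let $V=G\Delta$, and let $v_j$ be the squared norm of its $j$th column. Strict triangularity gives $(y^\top V)_j^2\le v_j\sum_{i>j}y_i^2$ for every $y$. Iterating,

$$\|e_o^\top V^t\|^2\le\sum_{j_1>\dots>j_t}v_{j_1}\cdots v_{j_t}\le\frac{\kappa^{2t}}{t!}.$$

Hence $\|g_t\|\le\Gamma\kappa^t/\sqrt{t!}$, which is at most $\Gamma2^{-t}$ when $t\ge11\kappa^2$.

*Small $t$.* For a threshold $\theta>0$, set $S_0=O$ and

$$S_{t+1}=S_t\cup\{j:|G_{ij}|>\theta\text{ for some }i\in S_t\}.$$

Rows of $G$ have norm at most $\Gamma$, so $|S_t|\le K(1+\Gamma^2/\theta^2)^t$. Let $a_t=\|\Pi_{S_{t+1}^c}g_t\|_\infty$, so that $a_0\le\theta$. For $j\notin S_{t+2}$, split the sum $g_{t+1,j}=\sum_ig_{t,i}\Delta_{ii}G_{ij}$ according to whether $i\in S_{t+1}$. Cauchy–Schwarz gives

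$$a_{t+1}\le\theta\|g_t\|\|\Delta\|_F+a_t\|\Delta\|_F\Gamma\le\theta\kappa^{t+1}+\kappa a_t.$$

Thus $a_t\le(t+1)\theta\kappa^t$.

Now choose

$$t_0=\lceil11\kappa^2+\log_2(4\kappa\Gamma K/\varepsilon)\rceil,\qquad\theta=\frac{\varepsilon}{2Kt_0^2\kappa^{t_0+1}},\qquad S=S_{t_0}.$$

The right side of (6) is at most $\kappa(t_0^2\theta\kappa^{t_0}+2\Gamma2^{-t_0})\le\varepsilon/K$. Also $\log|S|=\tilde O(1)$, and $S$ is read off from $G$. ∎

### A.2 Proof of Proposition 2

Here $\lesssim$ hides factors $\Gamma^{C(p,\sigma)}$. Put $v=y-x$. Let $\zeta(t)$ be the pre-activation vector of $F_S$ at $x+tv$, for $0\le t\le1$, and let $D\in\mathcal D$ contain its activation slopes. The matrix $D-D_0$ is supported on $S$ and has Frobenius norm at most $\beta\Gamma$. The resolvent identity gives

$$\zeta'=R_DAv=Jv+R_DN(D-D_0)Jv.$$

The last term has norm at most $\beta\Gamma^2\eta$. Hence $\|\zeta'\|\lesssim1$ and $\|\zeta_S'\|_\infty\lesssim\eta$.

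For $2\le i\le p+1$, Faà di Bruno's formula gives

$$\zeta^{(i)}=R_DN\,\Pi_S\sum_{\pi}\sigma^{(|\pi|)}(\zeta)\prod_{B\in\pi}\zeta^{(|B|)}.\tag{7}$$

Products are coordinatewise, and $\pi$ ranges over partitions of $\{1,\dots,i\}$ with at least two blocks. For $i=p+1$, the formula holds almost everywhere with $\sigma^{(p+1)}(\zeta)$ read as a vector whose entries are bounded by $\beta$. This is because $\sigma^{(p)}(\zeta_j)$ is Lipschitz in $t$, with derivative at most $\beta|\zeta_j'|$ in absolute value.

We show by induction that $\|\zeta^{(i)}\|\lesssim\eta^{\lceil i/2\rceil}$ for $i\ge2$.

- If every block is a singleton, the term in (7) has norm at most $\beta\|\zeta'\|\|\zeta_S'\|_\infty^{i-1}\lesssim\eta^{i-1}\le\eta^{\lceil i/2\rceil}$.
- Otherwise, bound one block of size at least two in the Euclidean norm, and all other blocks in the maximum norm on $S$. A block of size $a$ then contributes $\lesssim\eta^{\lceil a/2\rceil}$, and these exponents sum to at least $\lceil i/2\rceil$.

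Taylor's theorem completes the proof, since $\lceil(p+1)/2\rceil=q$. ∎

### A.3 Proof of Theorem 3

(a) Apply Proposition 1 with tolerance $\varepsilon/2$, and choose $\eta$ with $\Gamma^C(2\eta)^q=\varepsilon/2$. Two points of one cell satisfy $\|J_S(y-x)\|_\infty\le2\eta$. By Proposition 2, a Taylor polynomial of $F_S$ is within $\varepsilon$ of $F$ on that cell. The count is (4).

(b) Define

$$\phi(s)=\tanh(1+s)+\tanh(1-s)-2\tanh1.\tag{8}$$

This function is even, $\phi(0)=0$, and $\phi''(0)\ne0$. Choose $b$ with $\tanh^{(q)}(b)\ne0$, and set

$$u(x)=n^{-1/2}\sum_{j=1}^n\phi(x_j),\qquad f(x)=\tanh(b+u(x)).$$

In the form (1) we have $\|A\|=\|N\|=\sqrt2$ and $(ND)^3=0$. The gain is at most $\sqrt2(3+\sqrt2)<7$.

A greedy packing, with Hoeffding's inequality, gives at least $e^{n/8}$ points of $\{\pm n^{-1/2}\}^n$ that differ pairwise in at least $n/4$ coordinates. Suppose two of them, differing in $d$ coordinates, lie in one set of the cover. Then so does the segment between them. Parameterize it by $t\in[-1,1]$, so that

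$$u(t)=\text{const}+dn^{-1/2}\phi(t/\sqrt n).$$

For large $n$, uniformly in $t$,

$$u,\,u'=O(n^{-1/2}),\qquad|u''|=\Theta(n^{-1/2}),\qquad u^{(i)}=O(n^{(1-i)/2})\quad(i\ge3).$$

Thus $u^{(i)}=O(n^{-i/4-1/4})$ for every $i\ge1$ except $i=2$. In Faà di Bruno's formula for $f^{(2q)}$, partitions into pairs therefore dominate:

$$f^{(2q)}(t)=(2q-1)!!\,\tanh^{(q)}(b+u)\,(u'')^q+O(n^{-q/2-1/4}).$$

So $|f^{(2q)}|\ge cn^{-q/2}$ on the whole segment, for some $c=c(q)>0$.

Take the finite difference of order $2q$ with step $1/q$ across $[-1,1]$. On $f$ its absolute value is at least $q^{-2q}cn^{-q/2}$. It vanishes on polynomials of degree $p\le2q-1$, so its absolute value on $f$ is also at most $2^{2q}\varepsilon$. These bounds conflict for $n=\lfloor c'\varepsilon^{-2/q}\rfloor$ with $c'$ small. Each set of the cover then contains at most one of the points, and $\mathcal N_p\ge e^{n/8}$. ∎

### A.4 Proofs of Proposition 4 and Theorem 5

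We use the following theorem of Grigoriev and Pasechnik (2005). Given $\ell$ rational polynomials of degree at most two in $n$ variables, one can compute a finite set meeting every connected component of their common real zero set, in time $(n+1)^{O(\ell)}\mathrm{poly}(\text{bit size})$. The points come as real univariate representations. Signs of linear functions at them, and rational approximations, can be computed within a bound of the same form.

*Proof of Proposition 4.* For each set $I$ of at most $d$ inequalities, let $V_I$ be the part of $V$ on which all of them are tight. This adds one quadratic equation, a sum of squares. Sample every component of every $V_I$, and test each sample for membership in $\mathcal P$. This takes the stated time.

Correctness follows from a standard argument (cf. Basu et al., 2006, Chapter 13). Suppose $V\cap\mathcal P\ne\emptyset$. Choose a point of it whose set $I$ of tight inequalities is maximal under inclusion, and let $Z$ be its component in $V_I$. The set $Z\cap\mathcal P$ is nonempty and closed in $Z$. By maximality, all inequalities outside $I$ are strict on it, so it is also open in $Z$. Hence $Z\subseteq\mathcal P$, and the sample from $Z$ passes the test. ∎

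*Proof of Theorem 5.* Orthogonal projection onto the row space of $J_S$ maps $\mathcal B$ into itself and preserves $F_S$. After Step 1 we may therefore assume $n\le|S|$. By Proposition 2, $\|F_S-P_\nu\|\le\varepsilon'$ on $\mathcal C_\nu$.

Step 4 is an instance of Proposition 4. With slack variables $s_0,s_i^\pm$, the set $V$ is defined by

$$\|x\|^2+s_0^2=1,\qquad\pm(P_\nu(x)-y)_i+(s_i^\pm)^2=\varepsilon'/\sqrt K\quad(1\le i\le K).$$

The polyhedron consists of the $2|S|$ linear inequalities in (3). By (5), we may take $d=\lfloor4\Gamma^2/\eta^2\rfloor=\tilde O(1/\varepsilon)$. The base points in Step 3 are found in the same way, using only the first equation. The data $J_S$, $\eta$, $P_\nu$ and the grid are rounded before these exact calls.

Each call takes time $2^{\tilde O(K+1/\varepsilon)}\mathrm{poly}(\text{size})$. There are $2^{\tilde O(1/\varepsilon)}$ cells and $2^{\tilde O(K)}$ grid points, which gives the running time.

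For correctness, let $x^*\in\mathcal B$ have projection $\bar x\in\mathcal C_\nu$. Let $y$ be the grid point nearest to $P_\nu(\bar x)$. The corresponding search is feasible, so it returns some $x\in\mathcal C_\nu$ with $\|P_\nu(x)-P_\nu(\bar x)\|\le2\varepsilon'$. Adding two Taylor errors and two errors from Proposition 1 gives $\|F(x)-F(x^*)\|\le6\varepsilon'<\varepsilon$. ∎

### A.5 Proof of Theorem 6

Constants depend on $\sigma$ and $\Gamma$. We may assume that $\varepsilon$ is small, and it suffices to reach error $O(\varepsilon)$. Put

$$\Lambda=\log(1/\varepsilon),\qquad k=\lceil\varepsilon^{-6/7}\Lambda\rceil,\qquad\eta=k^{-1/2}.$$

Then $\eta^3\Lambda^2=o(\varepsilon)$. We write $\|v\|_M^2=v^\top Mv$. For a symmetric 3-tensor $T$, the matrix $T[u,\cdot,\cdot]$ is written $T[u]$.

We describe a trial that succeeds with probability $2^{-\tilde O(k)}$. The algorithm repeats it $2^{\tilde O(k)}$ times and keeps the best point. To *guess* a quantity means to draw it uniformly from a list of $2^{\tilde O(k)}$ candidates. A trial makes $O(\Lambda)$ random choices, and we condition on the success of earlier ones. Its other operations are linear algebra and convex programs. It is abandoned if a program is infeasible.

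**Step 1: normalization.** Linearize at the origin every neuron with $|c_j|\le\varepsilon$. This costs $O(\varepsilon)$ and leaves $O(\varepsilon^{-2})$ neurons and an affine term. Restrict to the span of their weight vectors and of the gradient of that term. Add one unused coordinate, so that we may maximize over the unit sphere.

Let $E$ be the span of the rows $w_j$ with $|c_j|>\eta$. It has dimension $O(k)$. Guess, to accuracy $\varepsilon^2$, the projection $a$ of a maximizer onto $E$, with $\|a\|\le1$. Restricting to points $a+\sqrt{1-\|a\|^2}\,x'$, with $x'$ a unit vector in $E^\perp$, loses $O(\varepsilon)$. It also makes those neurons constant.

We are left with an affine function plus $\sum_jc_j\sigma(w_j^\top x+b_j)$ on a unit sphere, where

$$\|c\|_\infty\le\eta,\qquad\|c\|,\|W\|,\|\nabla f\|=O(1).$$

The dimension $n$ and the number of neurons are $O(\varepsilon^{-2})$, and the second and third derivatives of $f$ have norm $O(\eta)$. If $n<2k$, guess a maximizer from an $\varepsilon$-net. From now on $n\ge2k$.

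**Step 2: optimality controls the third derivative.** Let $x^*$ be a maximizer on the sphere, so that $\nabla f(x^*)=\lambda x^*$. Put $Q=\lambda I-\nabla^2f(x^*)$ and $T^*=\nabla^3f(x^*)$. Whenever $x^*+d$ is on the sphere,

$$0\ge f(x^*+d)-f(x^*)=-\tfrac12d^\top Qd+\tfrac16T^*[d,d,d]+O(\eta\|Wd\|_\infty^2\|d\|^2).\tag{9}$$

Let $v$ be a unit vector orthogonal to $x^*$ and $Qx^*$. Take $d=\pm tv-(1-\sqrt{1-t^2})x^*$ with $0<t\le1$. Letting $t\to0$ shows that $v^\top Qv\ge0$. Since $Q=\lambda I+O(\eta)$, we have $x^{*\top}Qx^*\le v^\top Qv+O(\eta)$. Now (9) gives

$$t^3|T^*[v,v,v]|\le C(t^2v^\top Qv+\eta t^4).$$

If $v^\top Qv\le\eta$, let $t^2$ tend to $v^\top Qv/\eta$. Otherwise use $\|T^*\|=O(\eta)$. In both cases, by homogeneity,

$$|T^*[v,v,v]|\le C\sqrt{\eta\,v^\top Qv}\,\|v\|^2\qquad\text{for all }v\perp x^*,Qx^*.\tag{10}$$

Guess $\tilde\lambda$ within $\varepsilon^2$ of $\lambda$. Also guess $Wx^*$ rounded toward zero to multiples of $\eta$; as in (4), there are $2^{\tilde O(k)}$ candidates. Evaluating $\sigma'''$ at the resulting pre-activations gives a known tensor $T=\sum_jt_jw_j^{\otimes3}$ with $|t_j|\le\beta|c_j|$. Its coefficients differ from those of $T^*$ by $O(\eta^2)$. Hence

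$$\|(T-T^*)[d]\|=O(\eta^2\|Wd\|_\infty).\tag{11}$$

Call $(x_0,M)$ a *state at level $\omega$* if

$$M\succeq I,\qquad\|x^*-x_0\|_M\le3,\qquad-\omega M\preceq Q\preceq\omega M.$$

The pair $(0,I)$ is a state at a known constant level. Steps 3 and 4 halve the level.

**Step 3: a convex region containing $x^*$.** Take a state at level $\omega\ge\varepsilon$. Write $\hat v=M^{1/2}v$ for displacements. Put $\hat W=WM^{-1/2}$, with rows $\hat w_j$, and $\hat T=\sum_jt_j\hat w_j^{\otimes3}$. Then

$$\|\hat T[u]\|_F=\|\hat W^\top\mathrm{Diag}(t_j\hat w_j^\top u)\hat W\|_F=O(\eta\|u\|).\tag{12}$$

Let $\Pi_1$ be the orthogonal projection onto $M^{1/2}\{x^*,Qx^*\}^\perp$. Let $T_1$ be $\hat T$ with $\Pi_1$ applied in all three arguments. By (10), (11) and polarization, $T_1$ has trilinear norm $O(\sqrt{\eta\omega}+\eta^2)=O(\sqrt{\eta\omega})$. The kernel of $\Pi_1$ has dimension at most two, so (12) shows that $\hat T-T_1$ has Frobenius norm $O(\eta)$.

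Consider the linear map $u\mapsto\hat T[u]$, with the Frobenius norm on matrices. Let $s_k$ be its $k$th singular value, and let $\Pi_2$ project onto its top right singular vectors $u_1,\dots,u_k$. Expanding one copy of $T_1$ and applying Cauchy–Schwarz,

$$\begin{aligned}\sum_{i\le k}\|T_1[u_i]\|_F^2&=\sum_jt_j\,T_1[\Pi_2\Pi_1\hat w_j,\hat w_j,\hat w_j]\\&\le C\sqrt{\eta\omega}\,\|c\|\,\|\hat W\Pi_1\Pi_2\|_F\le C'\sqrt{\eta\omega k}.\end{aligned}$$

Therefore $ks_k^2=O(\sqrt{\eta\omega k}+\eta^2)$, which gives

$$s_k=O(\eta^{3/4}\omega^{1/4}).\tag{13}$$

Let $T_2$ be $\hat T$ with $I-\Pi_2$ applied in all three arguments. Then $\|T_2[a]\|_F\le s_k\|a\|$ for all $a$. Let $\xi$ be any centered Gaussian vector with covariance at most $I/k$. By symmetry of $T_2$,

$$\mathbb E\|T_2[\xi]a\|^2=\mathbb E\|T_2[a]\xi\|^2\le s_k^2\|a\|^2/k.$$

A centered symmetric Gaussian $n\times n$ matrix $X$ satisfies $\mathbb E\|X\|\le(2\|\mathbb EX^2\|\log2n)^{1/2}$ (Tropp, 2012). With (13) and the choice of $k$, this gives

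$$\mathbb E\|T_2[\xi]\|=O(\eta^{7/4}\omega^{1/4}\Lambda^{1/2})=O(\omega\Lambda^{-3/8}).$$

Also $\mathbb E\|\hat W\xi\|_\infty=O(\eta\Lambda^{1/2})$. Define the symmetric convex set

$$\mathcal H=\{u:\ \|\Pi_2u\|\le k^{-2},\ \ \|\hat Wu\|_\infty\le\eta\Lambda,\ \ \|T_2[u]\|\le\omega\Lambda^{-1/4}\}.$$

By Markov's inequality,

$$\text{if }\xi\text{ is also supported on }\ker\Pi_2,\text{ then }\Pr(\xi\in\tfrac12\mathcal H)=1-o(1).\tag{14}$$

Now draw $\xi\sim N(0,I/k)$. Its components in the range and kernel of $\Pi_2$ are independent. The first has norm at most $k^{-2}/2$ with probability $k^{-O(k)}$, and it then lies in $\frac12\mathcal H$. So $\Pr(\xi\in\mathcal H)\ge2^{-\tilde O(k)}$.

We next use the Gaussian shift from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). For $\|v\|\le3$, symmetry of $\mathcal H$ gives

$$\Pr(v\in\xi+\mathcal H)=e^{-k\|v\|^2/2}\,\mathbb E[\mathbf 1_{\mathcal H}(\xi)\cosh(kv^\top\xi)]\ge2^{-\tilde O(k)}.$$

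With this probability, $x^*$ belongs to the explicit convex set

$$\mathcal R=\{x\in\mathcal B:\ \|x-x_0\|_M\le3,\ \ M^{1/2}(x-x_0)\in\xi+\mathcal H\}.$$

In that event, every $x\in\mathcal R$ has a displacement $d=x-x^*$ with

$$\|\hat d\|\le6,\qquad\hat d\in2\mathcal H.\tag{15}$$

**Step 4: halving the level.** Put $M_1=M^{1/2}(I+k^4\Pi_2)M^{1/2}$. For $d$ as in (15), we have $\|d\|_{M_1}^2\le40$. For $0\le t\le1$, the Lipschitz continuity of $\sigma'''$ and (11) give

$$\nabla^2f(x^*+td)-\nabla^2f(x^*)=tT[d]+O(\eta^3\Lambda^2).$$

By (12), multiplying $\hat T[\hat d]$ on both sides by $(I+k^4\Pi_2)^{-1/2}$ yields $T_2[\hat d]+O(\eta k^{-2})$, which has norm $o(\omega)$. So the difference of Hessians lies between $-o(\omega)M_1$ and $o(\omega)M_1$.

Choose any $x_1\in\mathcal R$, and compute

$$Q_1=\tilde\lambda I-\nabla^2f(x_1),\qquad r=\nabla f(x_1)-\tilde\lambda x_1.$$

Put $\delta=10^{-3}$. Integrate the Hessian from $x_1$ to $x^*$ and use $\nabla f(x^*)=\lambda x^*$. For small $\varepsilon$ we obtain

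$$\pm(Q-Q_1)\preceq\delta\omega M_1,\qquad\|Q_1(x^*-x_1)-r\|_{M_1^{-1}}\le\delta\omega.$$

By convex programming, find $x_2\in\mathcal R$ that satisfies the second inequality in place of $x^*$. Set

$$M_2=I+\frac{Q_1M_1^{-1}Q_1}{\delta\omega^2}+3\delta M_1.$$

Completing the square gives $\pm Q_1\preceq Q_1M_1^{-1}Q_1/(2\delta\omega)+\delta\omega M_1/2$. Hence $\pm Q\preceq(\omega/2)M_2$. Moreover,

$$\|x^*-x_2\|_{M_2}^2\le4+4\delta+120\delta<9.$$

So $(x_2,M_2)$ is a state at level $\omega/2$. After $O(\Lambda)$ rounds we have a state $(x_0,M)$ at a level $\omega\in[\varepsilon,2\varepsilon)$. Each round increases $\|M\|$ by a factor polynomial in $1/\varepsilon$, so $\log\|M\|=O(\Lambda^2)$.

**Step 5: returning to the sphere.** Apply Step 3 to this last state. Let $U$ be spanned by eigenvectors for the $2k$ smallest eigenvalues of $M$, and let $\mu$ be the largest of these eigenvalues. Guess the projection of $x^*$ onto $U$ to within $\mu^{-1/2}$. Let $\mathcal R'$ consist of the points of $\mathcal R$ whose projections are within $\mu^{-1/2}$ of the guess. By (15), every $x\in\mathcal R'$ satisfies $\|x-x^*\|^2\le4/\mu+36/\mu$.

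Choose $y_1\in\mathcal R'$, and let $y_2$ maximize $y_1^\top x$ over $\mathcal R'$. Then

$$\|y_2\|^2\ge2y_1^\top y_2-\|y_1\|^2\ge2y_1^\top x^*-\|y_1\|^2=1-\|x^*-y_1\|^2\ge1-40/\mu.$$

Draw a Gaussian vector $\hat u$ with covariance $I/k$ on a $k$-dimensional subspace of $U\cap\ker\Pi_2$. By (14), with probability $1-o(1)$ we have $\hat u\in\mathcal H$ and $1/2\le\|\hat u\|\le2$. Then $u=M^{-1/2}\hat u$ has norm at least $1/(2\sqrt\mu)$. Choose its sign so that $y_2^\top u\ge0$. The point $y=y_2+tu$ is on the sphere for some $0\le t\le13$, and the trial returns it.

The displacement $d=y-x^*$ satisfies $\|\hat d\|\le32$ and $\hat d\in15\mathcal H$. Hence $|d^\top Qd|=O(\varepsilon)$. By (11) and (12),

$$T^*[d,d,d]=T_2[\hat d,\hat d,\hat d]+O(\eta k^{-2}+\eta^3\Lambda)=O(\varepsilon).$$

The remainder in (9) is $O(\eta^3\Lambda^2)$. Therefore $f(y)\ge f(x^*)-O(\varepsilon)$. ∎

### A.6 Proof of Theorem 7

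We use a standard consequence of ETH. There are constants $\Delta\ge1$ and $\gamma\in(0,1)$ such that, for every $\delta>0$, no algorithm estimates the maximum cut of $n$-vertex graphs of degree at most $\Delta$ to within $\gamma n$ in time $2^{O(n^{1-\delta})}$. This follows from sparsification (Impagliazzo et al., 2001), PCPs of length $n\,\mathrm{polylog}\,n$ (Dinur, 2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991). By adding isolated vertices, we may assume that $n$ is a square.

**A continuous version of Max-Cut.** Let $\mathcal E(y)=-\sum_{ij}y_iy_j$, summed over the edges. Its maximum $\mathcal E^*$ on $\{\pm1\}^n$ is twice the maximum cut minus the number of edges. Define

$$\Phi_2(y)=y^2-2(|y|-\tfrac12)_+^2-\tfrac12,\qquad\Phi_3(y)=\tfrac32y^2-|y|^3-\tfrac12,\qquad\Phi_4(y)=-(y^2-1)^2.$$

Each vanishes at $\pm1$ and is at most $-\frac12(|y|-1)^2$. For $\Phi_4$, the factor $\frac12$ can be replaced by $1$. Put $\theta=\gamma/(2\Delta^2)$ and

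$$H_s(y)=\sum_i\Phi_s(y_i)+\theta\,\mathcal E(y).$$

Write $y=\bar y+e$, where $\bar y$ is a nearest sign vector. Then $\mathcal E(y)\le\mathcal E^*+\Delta\|e\|_1+\frac\Delta2\|e\|^2$. Since $\theta\Delta\le1/2$,

$$H_s(y)\le\theta\mathcal E^*+\sum_i(\theta\Delta|e_i|-\tfrac14e_i^2)\le\theta(\mathcal E^*+\gamma n/2).\tag{16}$$

An optimal sign vector gives $H_s=\theta\mathcal E^*$. Now define

$$f_s(x)=n^{-(s+1)/2}H_s(\sqrt n\,x).$$

Approximating $\max_{\mathcal B}f_s$ to within $\varepsilon=\frac14\theta\gamma\,n^{-(s-1)/2}$ determines the maximum cut to within $\gamma n$. A running time of $2^{O(\varepsilon^{-\alpha})}\mathrm{poly}(n)$ with $\alpha<2/(s-1)$ would contradict ETH. It remains to realize $f_s$ by a network of constant gain.

**Splines.** Use $2x_ix_j=(x_i+x_j)^2-x_i^2-x_j^2$. Up to a constant, $f_s$ is then a sum of $O(n)$ terms with coefficients $O(n^{-1/2})$. The terms are squares of $x_i$ or $x_i+x_j$, together with

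$$\bigl(\pm x_i-\tfrac1{2\sqrt n}\bigr)_+^2\quad(s=2),\qquad|x_i|^3\quad(s=3),\qquad x_i^4\quad(s=4).$$

For $s=2,3$, each term is represented exactly on $\mathcal B$ by at most two B-spline neurons of degree $s$ and a constant. The only case needing comment is a square when $s=3$. There we use

$$(\tfrac12+\tfrac t4)^3+(\tfrac12-\tfrac t4)^3=\tfrac14+\tfrac3{16}t^2,\qquad|t|\le2.$$

Each neuron reads at most two inputs, and each input feeds $O(\Delta)$ neurons. The hidden weight matrix therefore has norm $O(1)$, and so does the output vector. The gain is $O(1)$, which proves (a) and (b).

**The activation $\tanh$.** The function (8) expands as $\phi(t)=a_2t^2+a_4t^4+O(t^6)$, with $a_2=\tanh''(1)\ne0$ and $a_4=\tanh^{(4)}(1)/12\ne0$. For a small constant $\tau$ and $|t|\le2$,

$$\frac{\phi(\tau t)}{a_2\tau^2}=t^2(1+O(\tau^2)),\qquad\frac{\phi(2\tau t)-4\phi(\tau t)}{12a_4\tau^4}=t^4(1+O(\tau^2)).$$

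Substituting these expressions into $f_4$ gives a $\tanh$ network of constant gain. It changes $H_4(y)$ by at most

$$O(\tau^2)\sum_i(y_i^2+y_i^4)\le O(\tau^2)\sum_i(1-\Phi_4(y_i)).$$

The spare factor of two in the bound on $\Phi_4$ absorbs the terms $-O(\tau^2)\Phi_4(y_i)$. So (16) and the value at an optimal sign vector change by only $O(\tau^2n)$. Choosing $\tau$ small in terms of $\theta\gamma$, and rounding the weights to rationals, proves (c).

For (d), the multilinear function $\mathcal E$ has maximum $\mathcal E^*$ on $[-1,1]^n$. Realize $n^{-3/2}\mathcal E(\sqrt n\,x)$ with the same approximate squares, which changes $\mathcal E$ by $O(\tau^2n)$. A tolerance equal to a small multiple of $n^{-1/2}$ then determines the maximum cut to within $\gamma n$. This rules out every $\alpha<2$. ∎
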